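# An Exact Algorithm and a Sharp Complexity Threshold for a Class of Nonlinear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a polyhedron of a strictly convex quadratic function multiplied by the $p$-th power of a positive affine function, for rational data and fixed rational $p$. Cambini and Sodini solved this problem by a finite algorithm. We divide the values of the objective into regular and critical ones by an explicit inequality. We then give an exact algorithm that solves every instance and takes polynomial time whenever the optimal value is regular. The division is sharp: for a fixed objective (extended to higher dimensions by adding squares) and a fixed range of the affine factor, comparing the optimum with any fixed rational critical value is strongly NP-hard. For $p\notin\{0,-1\}$ the problem is strongly NP-hard even on the unit simplex, with a quadratic factor whose condition number is arbitrarily close to 1. The same construction shows that standard quadratic programming with one negative eigenvalue is strongly NP-hard, which answers a question of Chen and Xia.

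**Key Words.** Multiplicative programming, fractional programming, optimal level solutions, computational complexity.

**AMS Math. Subj. Class.** 90C20, 90C26, 90C31, 90C60.

## 1. Introduction

The subject of this paper is the program

$$(1)\qquad \begin{cases}\min f(x)=h(x)\,\ell(x)^p\\ x\in X=\{x\in\mathbb R^n: Ax\ge b\}\end{cases}$$

with $h(x)=\frac12x^TQx+q^Tx+q_0$ and $\ell(x)=d^Tx+d_0$. The matrix $A$ has $m$ rows, $Q$ is symmetric positive definite, $X\neq\emptyset$, and $\ell>0$ on $X$. The exponent $p$ is a fixed rational number, on which our polynomial bounds may depend. The other data are rational, of total bit length $L$. To *solve* (1) means to compute its infimum $\alpha^*$ as an algebraic number, and either to return an exact minimum point or to report that none exists.

Cambini and Sodini [3] gave a finite algorithm for (1), based on the method of optimal level solutions (see also [4,7]). They also proved that $f$ is strictly pseudoconvex on convex sets where $p(p+1)f\le0$; see [2] for the generalized convexity of related ratios. Their algorithm comes with no bound on the running time.

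Several complexity results are known for related problems. Minimizing a product of two linear functions is NP-hard [11], and so is quadratic programming with one negative eigenvalue [13]. For the latter problem a *local* minimum can be found in polynomial time [9]. Chen and Xia [5] proved its NP-hardness on the unit simplex with exponentially large coefficients. They noted that nonpositive thresholds are easy there, and asked whether strong NP-hardness holds.

In Section 2 we define regular and critical values and compute them. In Section 3 we prove strong NP-hardness at every rational critical value, and on the unit simplex for every $p\notin\{0,-1\}$. We also answer the question of [5]. Section 4 gives a polynomial global optimality test at regular values.

Section 5 contains the main result, Theorem 5.1: Problem (1) can be solved in time $(1+K)\operatorname{poly}(L)$. Here $K$ counts the pieces of the parametric solution that meet a certain set of critical levels. In general $K$ may be exponential, but $K=0$ when $\alpha^*$ is regular. Regular instances may have nonglobal local minima, and on some of them the algorithm of [3] takes exponentially many steps.

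## 2. Regular and critical values

The feasible levels form a closed interval $I=\ell(X)$ with left endpoint $\xi_{\min}>0$. If $I$ is a single point, (1) is a convex quadratic program. We exclude this case, so that $d\ne0$. As in [3], put

$$x_u=-Q^{-1}q,\qquad \xi_u=\ell(x_u),\qquad q_u=h(x_u),\qquad \delta=2d^TQ^{-1}d,$$

$$x(\xi)=x_u+\frac{2(\xi-\xi_u)}{\delta}Q^{-1}d,\qquad a(\xi)=h(x(\xi))=q_u+\frac{(\xi-\xi_u)^2}{\delta},\qquad \varphi(\xi)=\xi^pa(\xi).$$

We have $\ell(x(\xi))=\xi$, and $\nabla h(x(\xi))$ is a multiple of $d$. Therefore

$$(2.1)\qquad h(x)=a(\xi)+\tfrac12\,(x-x(\xi))^TQ\,(x-x(\xi))\qquad\text{whenever }\ell(x)=\xi .$$

At the level $\xi$, the inequality $f\le\alpha$ thus says that the last term of (2.1) is at most

$$\psi_\alpha(\xi)=\alpha\xi^{-p}-a(\xi).$$

**Definition 2.1** A pair $(\xi,\alpha)$ with $\xi>0$ is *critical* if

$$\psi_\alpha(\xi)>0\qquad\text{and}\qquad 2\psi_\alpha(\xi)\psi_\alpha''(\xi)>\psi_\alpha'(\xi)^2 .$$

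A value $\alpha$ is *critical on an interval* $J\subseteq(0,\infty)$ if $(\xi,\alpha)$ is critical for some $\xi\in J$. Otherwise it is *regular on* $J$.

A value regular on $J$ is regular on every subinterval of $J$. The other basic facts are as follows.

**Lemma 2.1**

i) If $\alpha$ is regular on $J$, then $\sqrt{\psi_\alpha}$ is concave on every subinterval of $J$ where $\psi_\alpha>0$.

ii) The infimum $\alpha^*$ is finite. For $J\subseteq I$, the values regular on $J$ form a closed set containing all sufficiently negative numbers.

iii) With $w=\psi_\alpha(\xi)$ and $E(\xi)=\xi a'(\xi)+p\,a(\xi)$,

$$(2.2)\qquad \xi^2\big(2\psi_\alpha\psi_\alpha''-\psi_\alpha'^2\big)=p(p+2)w^2-2w\Big(\frac{(p+2)\xi^2}{\delta}-p\,a(0)\Big)-E(\xi)^2 .$$

*Proof.* i) The second derivative of $\sqrt\psi$ is $(2\psi\psi''-\psi'^2)/(4\psi^{3/2})$.

ii) The function $\varphi$ is continuous on $[\xi_{\min},\infty)$ and positive for large $\xi$, so it is bounded below on $I$. By (2.1), $\alpha^*\ge\inf_I\varphi$. For $\alpha\le\inf_I\varphi$ we have $\psi_\alpha\le0$ on $I$, so $\alpha$ is regular. Closedness holds because the inequalities in Definition 2.1 are strict.

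iii) From $\alpha\xi^{-p}=w+a$ we get

$$\xi\psi_\alpha'=-pw-E,\qquad \xi^2\psi_\alpha''=p(p+1)(w+a)-2\xi^2/\delta .$$

Substitute these and use $p(p+1)a-pE=p\,(a(0)-\xi^2/\delta)$. ♦

When no restriction is placed on the levels, the critical values can be listed.

**Theorem 2.1** The values critical on $(0,\infty)$ are:

i) none, if $p\in\{0,-1\}$, or if $-2\le p\le0$ and $a(0)\ge0$;

ii) those with $\alpha>q_u/(\delta\,a(0))$, if $p=-2$ and $a(0)<0$;

iii) those with $p(p+1)\alpha>0$, in all other cases.

In every case, a value with $p(p+1)\alpha\le0$ is regular.

*Proof.* If $p(p+1)\alpha\le0$, then $\psi_\alpha''<0$ and $\alpha$ is regular. This covers $p\in\{0,-1\}$.

i) If $-2\le p\le0$, $a(0)\ge0$ and $w>0$, all three terms on the right of (2.2) are nonpositive.

ii) Here $2\psi_\alpha\psi_\alpha''-\psi_\alpha'^2$ is the constant $4(q_u/\delta-\alpha\,a(0))$, and $\psi_\alpha>0$ near $\xi=0$.

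iii) Let $p(p+1)\alpha>0$. If $p>0$ let $\xi\to0$, and if $p<-2$ let $\xi\to\infty$. In both cases

$$\psi_\alpha\sim\alpha\xi^{-p}>0,\qquad 2\psi_\alpha\psi_\alpha''-\psi_\alpha'^2\sim p(p+2)\alpha^2\xi^{-2p-2}>0 .$$

In the remaining case $-2<p<0$ and $a(0)<0$. As $\xi\to0$, we have $\psi_\alpha\to-a(0)>0$ and $\psi_\alpha''\sim p(p+1)\alpha\xi^{-p-2}$, while $\psi_\alpha'^2=O(1+\xi^{-2p-2})=o(\xi^{-p-2})$. So $\alpha$ is critical in each case. ♦

On the actual range $I$ there can be further regular values; see Example 1.

## 3. Some hardness results

A problem is *strongly NP-hard* if it remains NP-hard when all numerators and denominators in its data are bounded by a polynomial in the dimension. All the results of this section come from one quadratic polynomial, which simulates a circuit with a single real input.

Circuits were encoded in quadratic programs in [8], with exponentially decreasing weights. The link between the number of inputs and the number of negative eigenvalues was observed in [9]. Chains of auxiliary variables are used in [6] to keep coefficients polynomially bounded. Reading bits from a real number by a tent map is a standard device. The encoding below has exact zeros, and its matrix is close to the identity once the squares of the input and of the constant 1 are added.

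We write $[r]_+=\max\{r,0\}$, and $\mathbf 1$ for the all-ones vector.

**Lemma 3.1** From a 3-CNF formula one can construct in polynomial time a quadratic polynomial $F(u)$, $u\in\mathbb R^N$, with the following properties. Let $t$ be the first coordinate of $u$, let $\hat u=(1,u)$, and let $\varepsilon=1/(100N^2)$.

i) $F(u)+1+t^2=\hat u^T(\mathrm{Id}+R)\hat u$, where $R$ is symmetric, $\varepsilon^{-2}R$ is integral, and $\sum_{i,j}|R_{ij}|\le 1/(2N)$.

ii) $F$ is nonnegative for $u\ge0$, and $F$ is not convex.

iii) If the formula is satisfiable, then $F(u)=0$ for some $u\ge0$ with $\mathbf 1^Tu\le1$.

iv) If it is not satisfiable, then $F(u)>\varepsilon^2t^3/72$ for all $u\ge0$ with $t\le1$.

*Proof.* Let the formula have $k\ge1$ Boolean variables, none occurring twice in one clause. Put $M=2k+4$ and $\eta=\varepsilon^M$.

The coordinates other than $t$ are introduced by a sequence of gates. Each gate has an *argument* $g$, which is an affine function of earlier coordinates. A *single gate* introduces one coordinate $\nu$ and contributes the term $(\nu-g)^2$. A *double gate* introduces two coordinates $\nu^+,\nu^-$ and contributes

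$$(\nu^+-\nu^--g)^2+2\nu^+\nu^- .$$

The polynomial $F$ is the sum of the contributions of the following gates.

- (G1) For $j=1,\dots,M+k+1$, a single gate $c_j$ with argument $\varepsilon c_{j-1}$, where $c_0=1$.
- (G2) A single gate with argument $\varepsilon(c_M-t)$.
- (G3) For $i=1,\dots,k$, a double gate $\nu_i^\pm$. Its argument is $\varepsilon(3t-2c_M)$ if $i=1$, and $\varepsilon(3\nu_{i-1}^++3\nu_{i-1}^--2c_{M+i-1})$ if $i>1$.
- (G4) For each clause $C$ and $i=1,\dots,k$, a single gate $s_{C,i}$ with argument $\varepsilon(s_{C,i-1}+\nu_{C,i})$. Here $s_{C,0}=0$, and $\nu_{C,i}$ stands for $\nu_i^+$, $\nu_i^-$ or $0$ according as variable $i$ occurs in $C$ positively, negatively or not at all.
- (G5) For each clause $C$, a single gate with argument $\varepsilon(3s_{C,k}-c_{M+k+1})$.

The number $N$ of coordinates does not depend on $\varepsilon$. In each argument, the absolute values of the coefficients, including the constant term, sum to at most $8\varepsilon$.

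i) A single gate contributes $\nu^2-2\nu g+g^2$. A double gate contributes $(\nu^+)^2+(\nu^-)^2-2(\nu^+-\nu^-)g+g^2$. The squares of the new coordinates, together with $1+t^2$, give $\hat u^T\hat u$. The other terms define $R$. Then $\varepsilon^{-2}R$ is integral and $\sum|R_{ij}|\le N(32\varepsilon+64\varepsilon^2)\le1/(2N)$.

ii) Each contribution is nonnegative for $u\ge0$. The quadratic part of $F$ is obtained by replacing $c_0$ with $0$. Evaluate it at $t=1$, $\nu_1^\pm=\pm3\varepsilon/2$ and $\nu_i^\pm=0$ for $i>1$, with each single gate equal to its argument. All the squared residuals vanish, and the value is $2\nu_1^+\nu_1^-<0$.

For the last two parts, given $t\ge0$, define $\bar u(t)$ by evaluating the gates in order. A single gate whose argument has value $\bar g$ receives $[\bar g]_+$. A double gate receives $[\bar g]_+$ and $[-\bar g]_+$. Put

$$r_0=t/\eta,\qquad r_i=3|r_{i-1}|-2 .$$

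By induction, $\bar c_j=\varepsilon^j$ and $\bar\nu_i^\pm=\eta\varepsilon^i[\pm r_i]_+$. The arguments of (G2) and (G5) take the values

$$(3.1)\qquad \varepsilon(\eta-t)\qquad\text{and}\qquad \eta\,\varepsilon^{k+2}(3\pi_C-1),$$

where $\pi_C$ is the sum of $[r_i]_+$ over the positive literals of $C$ and of $[-r_i]_+$ over its negative literals. The arguments of (G1) and (G4) are nonnegative. Hence $F(\bar u(t))=0$ whenever all the numbers (3.1) are nonnegative.

iii) Take a satisfying assignment. Set $r_k=\pm1$ and, going backwards, $r_{i-1}=\pm(r_i+2)/3$. Choose the sign of $r_i$ positive if $i=0$ or variable $i$ is true, and negative otherwise. Then $1/3\le|r_i|\le1$ for all $i$. For $t=\eta r_0$ the numbers (3.1) are nonnegative, so $F(\bar u(t))=0$. By induction every coordinate of $\bar u(t)$ is at most $8\varepsilon$, so their sum is at most 1.

iv) Let $u\ge0$ and $\Delta=\sqrt{F(u)}$. Each gate contributes at most $\Delta^2$. At a single gate this gives $|\nu-[g]_+|\le\Delta$ and $g\ge-\Delta$. At a double gate it gives $\min\{\nu^+,\nu^-\}\le\Delta$ and $|\nu^+-\nu^--g|\le\Delta$, whence $|\nu^\pm-[\pm g]_+|\le2\Delta$.

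Since $8\varepsilon\le1/2$, induction along the gates shows that each argument differs from its value at $\bar u(t)$ by at most $2\Delta$, and each coordinate by at most $4\Delta$. Consequently all the numbers (3.1) are at least $-3\Delta$.

If $2\eta\le t\le1$, the first of these bounds gives $\Delta\ge\varepsilon t/6$. Thus $F(u)\ge\varepsilon^2t^2/36>\varepsilon^2t^3/72$.

If $t<2\eta$, declare variable $i$ true when $r_i>0$. Some clause $C$ is false, and for it $\pi_C=0$. Hence $3\Delta\ge\eta\varepsilon^{k+2}$, and $F(u)\ge\eta^3/9>t^3/72$. ♦

The cubic bound in iv) lets us pass from a parabola to an arbitrary power.

**Lemma 3.2** Fix $\alpha$, $\xi_0>0$, $\kappa>0$ and $\beta_0>0$. Let $\omega(\theta)$ be $\alpha(\xi_0+\theta)^{-p}$ minus its Taylor polynomial of degree two at $\theta=0$. One can choose $\beta$, with $|\beta|\le\beta_0$ and $1/\beta$ an integer of magnitude $O(N^4)$, such that the following holds. The formula is satisfiable if and only if

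$$(3.2)\qquad \kappa\beta^2F(u)\le\omega(\beta t)$$

has a solution in $U=\{u\ge0:\mathbf 1^Tu\le1\}$. The same is true with $[0,1]^N$ in place of $U$.

*Proof.* The third derivative of $\alpha\xi^{-p}$ does not change sign on $(0,\infty)$. So for a suitable sign of $\beta$ and a constant $\Lambda\ge1$,

$$0\le\omega(\beta t)\le\Lambda|\beta|^3t^3\qquad(0\le t\le1,\ |\beta|\le\xi_0/2).$$

Require also $|\beta|\le\kappa\varepsilon^2/(72\Lambda)$, and apply Lemma 3.1 iii) and iv). ♦

To keep an objective fixed while the dimension grows, we use its *extensions*

$$\big(h(x)+\|y\|^2\big)\,\ell(x)^p,$$

where $y$ is a vector of any length. They have the same function $a$, and therefore the same critical values.

**Theorem 3.1** Fix $h$, $\ell$ and $p$, with $d\ne0$. Fix an interval $J\subseteq(0,\infty)$ of positive length and a rational value $\alpha$ critical on $J$. It is strongly NP-hard to decide whether an extension of $f$ has minimum at most $\alpha$ on a given polyhedron $X$ whose levels lie in $J$. This holds even if $X$ is a simplex, not necessarily of full dimension.

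*Proof.* Criticality is an open condition, and the positive rationals with rational $p$-th power are dense. So there is a critical pair $(\xi_0,\alpha)$ with $\xi_0$ interior to $J$ and with $\xi_0$ and $\xi_0^p$ rational.

Let $T(\theta)=T_0+T_1\theta+T_2\theta^2$ be the Taylor polynomial of $\psi_\alpha$ at $\xi_0$. Its coefficients are rational, and criticality says exactly that $T_0>0$ and $4T_0T_2>T_1^2$. Fix a rational $\kappa>0$ such that $T(\theta)-\kappa(1+\theta^2)$ still has these two properties. Take $\beta$ from Lemma 3.2, with $|\beta|\le1$ and $\xi_0+\beta\in J$. Put $W(u)=\kappa\beta^2F(u)+T(\beta t)$. Then

$$W(u)=\kappa\beta^2\,\hat u^T(\mathrm{Id}+R)\hat u+\big[T(\beta t)-\kappa(1+\beta^2t^2)\big]+\kappa(1-\beta^2).$$

By strict diagonal dominance, the first term is a nonnegative combination of the squares $(\hat u_i\pm\hat u_j)^2$ and $\hat u_i^2$, with a positive weight on every $\hat u_i^2$. Completing the square writes the bracket as a positive combination of two squares. All weights are rationals with polynomially bounded numerator and denominator, and a weight $i/j$ is the sum of $ij$ copies of $(1/j)^2$.

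Hence $W(u)=\|y(u)\|^2$ for an affine map $y$ with polynomially many components and with polynomially bounded numerators and denominators. Its components include a nonzero multiple of each coordinate of $u$. Let

$$X=\{(x(\xi_0+\beta t),\,y(u)):u\in U\}.$$

This is a simplex with levels in $J$. Reading $u$ from the components just mentioned gives a linear description of $X$ with polynomially bounded data. On $X$, the objective is at most $\alpha$ exactly when

$$W(u)\le\psi_\alpha(\xi_0+\beta t)=T(\beta t)+\omega(\beta t).$$

This is (3.2). ♦

One may instead fix the shape of the feasible region and let the objective vary. The unit simplex is the case of portfolio selection without short sales.

**Theorem 3.2** Fix a rational $p\notin\{0,-1\}$ and $\gamma>1$. Problem (1) is strongly NP-hard on the unit box and on the unit simplex $\{x\ge0:\mathbf 1^Tx=1\}$, even if the condition number of $Q$ is at most $\gamma$.

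*Proof.* Let $\alpha=\operatorname{sign}(p(p+1))$, $\kappa=|p(p+1)|/2$ and $\xi_0=1$. Take $\beta$ from Lemma 3.2 with $|\beta|\le1/2$, and put

$$\ell=1+\beta t,\qquad h=\kappa\beta^2\big(F(u)+t^2\big)+\alpha-\alpha p\beta t .$$

Then $h-\alpha\ell^{-p}=\kappa\beta^2F(u)-\omega(\beta t)$, so $f\le\alpha$ is equivalent to (3.2). This is the reduction for the box.

For the simplex, add a vector $y$ of $2N^2$ variables, and replace $F(u)$ by

$$F(u)+\|y\|^2-\frac{(1-\mathbf 1^Tu)^2}{2N^2}.$$

For fixed $u\in U$, the minimum of this expression over $y\ge0$ with $\mathbf 1^Ty=1-\mathbf 1^Tu$ is $F(u)$. So the equivalence with satisfiability is preserved.

In both cases Lemma 3.1 i) shows that $Q/(2\kappa\beta^2)$ differs from the identity by at most $1/N$ in spectral norm. Thus $Q$ is positive definite, with condition number at most $(N+1)/(N-1)$. Adding unused Boolean variables makes this at most $\gamma$. ♦

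Lemma 3.1 also settles the question raised in [5, Section 5].

**Corollary 3.1** It is strongly NP-hard to decide whether $\min\{x^TGx:x\ge0,\ \mathbf 1^Tx=1\}\le\tau$. This holds even if the symmetric matrix $G$ and its restriction to $\mathbf 1^\perp$ both have exactly one negative eigenvalue.

*Proof.* For $x=(x_0,u)$ put $\tilde u=(\mathbf 1^Tx,u)$, and define $G$ by $x^TGx=\tilde u^T(\mathrm{Id}+R)\tilde u-t^2$. On the simplex this form equals $F(u)+1$. Its minimum is therefore at most $1$ exactly when the formula is satisfiable.

The form is positive definite minus one square, so it has at most one negative eigenvalue. On $\mathbf 1^\perp$ it is the quadratic part of $F$, which takes a negative value by Lemma 3.1 ii). Finally, multiplying $G$ and the threshold by $\varepsilon^{-2}$ gives integers of magnitude $O(N^4)$. ♦

## 4. Some global optimality conditions

We use two standard tools.

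- A rational convex quadratic program can be solved exactly in polynomial time [10].
- Consider a subset of $\mathbb R$ defined by a fixed first-order formula over the reals with rational parameters. It consists of boundedly many intervals, whose finite endpoints are algebraic numbers of bounded degree and polynomial bit length. These endpoints, and a rational interior point of each nondegenerate interval, can be computed in polynomial time. Such algebraic numbers can themselves be used as parameters and can be compared in polynomial time. Their magnitudes, and the reciprocals of their nonzero differences, are at most $2^{\mathrm{poly}}$. See [1].

The second tool applies to expressions containing $\xi^p$, because $p$ is a fixed rational.

For $\xi\in I$ and for an interval $J\subseteq I$, put

$$v(\xi)=\min\{h(x):x\in X,\ \ell(x)=\xi\},\qquad z(\xi)=\xi^pv(\xi),\qquad \alpha^*(J)=\inf_Jz .$$

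Thus $\alpha^*=\alpha^*(I)$. We recall the parametric description of $v$ used in [3]. A *basis* is a set $S$ of constraints such that $d^T$ and the rows of $A_S$ are linearly independent. For a basis $S$ the system

$$Qx-A_S^T\mu-\lambda d=-q,\qquad A_Sx=b_S,\qquad \ell(x)=\xi$$

has a unique solution. It is affine in $\xi$, with rational coefficients of polynomial length. On the closed interval

$$H_S=\{\xi:\ x_S(\xi)\in X,\ \mu_S(\xi)\ge0\}$$

the point $x_S(\xi)$ is the optimal level solution, and $v$ equals the quadratic $v_S(\xi)=h(x_S(\xi))$.

**Lemma 4.1**

i) The intervals $H_S$ cover $I$. For rational $\xi\in I$, a basis with $\xi\in H_S$ can be found in polynomial time.

ii) The function $\rho=\sqrt{v-a}$ is continuous and convex on $I$.

*Proof.* i) At the optimal level solution, $\nabla h$ is a multiple of $d$ plus a nonnegative combination of active rows. By Carathéodory's theorem in $\mathbb R^n/\mathbb Rd$, the rows used can be taken to form a basis. For rational $\xi$, finding them requires one convex quadratic program and a basic solution of one linear system with sign constraints.

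ii) Continuity follows from the finite closed cover in i). By (2.1), $\rho(\xi)$ is the minimum over $x$ of a fixed norm of $x-x(\xi)$, subject to constraints linear in $(x,\xi)$. A partial minimum of a jointly convex function is convex. ♦

Call the finite endpoints of the nonempty intervals $H_S$ *breakpoints*. Call a closed interval $J\subseteq I$ of positive length *admissible* if its finite endpoints are breakpoints. The interval $I$ itself is admissible.

For admissible $J$, the problem restricted to the levels in $H_S\cap J$ can be solved directly. There $z'$ has the sign of $\xi v_S'+pv_S$, a polynomial of degree at most two. It suffices to compare the values of $z$ at its isolated roots and at the endpoints, together with the limit of $z$ if the interval is unbounded. This also decides attainment.

Let $\mathcal A$ be the finite set consisting of:

- the breakpoints;
- the numbers $\alpha^*(H_S\cap J)$, for admissible $J$ meeting $H_S$;
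- the finite endpoints of the components of the set of values regular on $J$, for admissible $J$.

By Lemma 4.1 i), $\alpha^*(J)\in\mathcal A$ for every admissible $J$. All members of $\mathcal A$ have bounded degree and polynomial length. Without listing them, we can therefore compute a rational $\sigma=2^{-\operatorname{poly}(L)}$ such that

$$(4.1)\qquad |r|<1/\sigma\ \text{ for } r\in\mathcal A,\qquad |r-r'|>\sigma\ \text{ for distinct } r,r'\in\mathcal A .$$

The next result shows that a bounded number of bases suffices to compare the optimum with a regular value.

**Theorem 4.1** Let $J$ be admissible, and let $\alpha$ be an algebraic number of bounded degree that is regular on $J$. In time polynomial in $L$ and in the length of $\alpha$, one can find boundedly many bases with the following properties. Let $Y$ be the union of their intervals $H_S\cap J$, and let $\zeta=\inf_Yz$, with $\zeta=+\infty$ if $Y=\emptyset$.

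i) The numbers $\zeta-\alpha$ and $\alpha^*(J)-\alpha$ have the same sign (negative, zero or positive).

ii) If $\alpha^*(J)=\alpha$ and this infimum is attained on $J$, then it is attained on $Y$.

*Proof.* We first show how to cover any interval $J'\subseteq I$ of length at most $\sigma$ by boundedly many $H_S$. The breakpoints cut $I$ into closed cells, each longer than $\sigma$. Apply Lemma 4.1 i) at every multiple of $\sigma/3$ that lies in $I$ within distance $\sigma$ of $J'$. Each cell meeting $J'$ has one of these points in its interior. The interval $H_S$ found at that point contains the whole cell, because its finite endpoints are breakpoints.

If $J$ is unbounded, we include a basis found at the level $1/\sigma$. By (4.1), it covers $[1/\sigma,\infty)$.

It remains to treat the compact interval $J_0=J\cap(0,1/\sigma]$. The zeros of $\psi_\alpha$ are the solutions of $\varphi=\alpha$, and $\varphi'=\xi^{p-1}E$ with $\deg E\le2$. By Rolle's theorem, $\psi_\alpha$ either vanishes identically or has at most three positive zeros. Cutting at these zeros writes $\{\xi\in J_0:\psi_\alpha(\xi)\ge0\}$ as a union of boundedly many compact intervals, possibly single points. On each of them $\psi_\alpha$ is identically zero or is positive in the interior.

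On the rest of $J_0$ we have $z\ge\varphi>\alpha$. On each of the intervals, the function

$$\chi=\rho-\sqrt{\psi_\alpha}$$

is continuous and convex, by Lemmas 2.1 i) and 4.1 ii). It has the sign of $z-\alpha$, since $z-\alpha=\xi^p(\rho^2-\psi_\alpha)$.

We locate a minimum point of $\chi$ on each interval by the following search. Choose dyadic points $\xi_1<\xi_2$, of polynomial length, in the middle third of the current interval. Compare $\chi(\xi_1)$ and $\chi(\xi_2)$ exactly, which requires two convex quadratic programs. If $\chi(\xi_1)\le\chi(\xi_2)$, discard the part to the right of $\xi_2$. Otherwise discard the part to the left of $\xi_1$. By convexity a minimum point remains. After $O(\log(1/\sigma))$ steps the length is at most $\sigma$, and we cover what remains by bases as above.

Consequently, if $z\le\alpha$ somewhere on $J_0$, then $z\le\alpha$ somewhere on $Y$, and the same holds with strict inequalities. Moreover $J\setminus J_0\subseteq Y\subseteq J$, and $z$ attains its minimum on $J_0$. Both assertions follow. ♦

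For admissible $J$, define the lower bound

$$LB(J)=\max\{\alpha\le\alpha^*(J):\ \alpha\text{ is regular on }J\}.$$

The maximum exists by Lemma 2.1 ii), and it belongs to $\mathcal A$.

**Theorem 4.2** For admissible $J$, one can compute $LB(J)$ and decide whether $LB(J)=\alpha^*(J)$ in polynomial time. If equality holds, the problem restricted to the levels in $J$ can be solved in polynomial time.

*Proof.* Compute the components of the set of values regular on $J$. By Theorem 4.1 i), we can compare $\alpha^*(J)$ with each of their finite endpoints. This shows whether $\alpha^*(J)$ is regular. If it is not, $LB(J)$ is the largest endpoint below it.

If it is regular, intersect its component with $[-1/\sigma,1/\sigma]$. Shrink this interval by applying Theorem 4.1 repeatedly at dyadic values in its middle third. After polynomially many steps, its right endpoint is a regular value $\alpha$ with $\alpha^*(J)\le\alpha<\alpha^*(J)+\sigma$.

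At this value Theorem 4.1 returns $\zeta\in\mathcal A$ with $\alpha^*(J)\le\zeta\le\alpha$. By (4.1), $\zeta=\alpha^*(J)$. A last application, at the value $\zeta$, yields a minimum point if there is one, by Theorem 4.1 ii). ♦

## 5. An exact algorithm for Problem (1)

The algorithm uses $LB$ as a bound and branches only at critical levels. It keeps a list of *pending* admissible intervals. It also keeps the least infimum $UB$ among the intervals already solved, together with a point attaining it if one of those intervals provides such a point. Initially the list is empty and $UB=+\infty$.

To *process* an interval $J$, apply Theorem 4.2. If $LB(J)=\alpha^*(J)$, then $J$ is solved, and $UB$ and the recorded point are updated. Otherwise $J$ becomes pending.

**Step 0.** Process $I$.

**Step 1.** If no pending interval has $LB(J)<UB$, stop. Return $UB$ and the recorded point, or report non-attainment if there is no such point. Otherwise remove from the list an interval $J$ with the least $LB(J)$.

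**Step 2.** Put $\alpha=LB(J)+\sigma/2$. Find a rational $\xi$ interior to $J$ such that $(\xi,\alpha)$ is critical. Find a basis $S$ with $\xi\in H_S$.

**Step 3.** Solve the problem on $H_S\cap J$ directly, and update $UB$ and the recorded point. Process the closures of the at most two components of $J\setminus H_S$. Go to Step 1.

To state the running time, define the set of critical levels

$$Z=\{\xi\in I:\ (\xi,\alpha)\text{ is critical for some }\alpha\text{ with }LB(I)<\alpha<\alpha^*\}.$$

Let $K\le2^m$ be the number of distinct intervals $H_S$ that meet $Z$. The algorithm does not need to know $Z$ or $K$.

**Theorem 5.1** For fixed rational $p$, the algorithm solves every rational instance of Problem (1), bounded or not, in time $(1+K)\operatorname{poly}(L)$. If $\alpha^*$ is regular on $I$, then $K=0$ and the time is polynomial. This is so in particular in each of the following cases:

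i) $p(p+1)\alpha^*\le0$;

ii) $-2\le p\le0$ and $a(0)\ge0$;

iii) $p=-2$, $a(0)<0$ and $\alpha^*\le q_u/(\delta\,a(0))$.

*Proof.* We first check that Step 2 can be carried out. For pending $J$, the number $LB(J)$ is the right endpoint of a component of the values regular on $J$. By (4.1), $LB(J)+\sigma/2$ is critical on $J$. The corresponding critical levels form a nonempty relatively open subset of $J$. So a rational one interior to $J$, and then a basis, can be found in polynomial time. The intervals created in Step 3 are admissible.

At each visit to Step 1, the solved and pending intervals cover $I$. At termination, every pending $J$ satisfies $\alpha^*(J)>LB(J)\ge UB$. Hence $UB=\alpha^*$, and every optimal level lies in a solved interval. The output is therefore correct.

Next we show that the level $\xi$ chosen in Step 2 lies in $Z$. The selected interval satisfies $LB(J)<\alpha^*$. If $UB=\alpha^*$, this is the test in Step 1. If $UB>\alpha^*$, some pending $J'$ has $\alpha^*(J')=\alpha^*$, and then $LB(J)\le LB(J')<\alpha^*$.

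Also, $LB(I)$ is regular on $J$ and is at most $\alpha^*(J)$, so $LB(I)\le LB(J)$. By (4.1),

$$LB(I)<LB(J)+\sigma/2<\alpha^* .$$

Thus $\xi\in Z$, and $H_S$ is one of the $K$ intervals that meet $Z$.

Charge an interval created in Step 3 to the left or the right end of $H_S$, according to the side on which it lies. That end is interior to $J$ before the step. Pending intervals have disjoint interiors, so afterwards it is never again interior to a pending interval. Each of the at most $2K$ ends is therefore charged at most once, and at most $2K+1$ intervals are processed.

Each processed interval is selected at most once, and it costs polynomial time by Theorem 4.2. Keeping the list in a priority queue adds $O(\log(K+2))=O(m+1)$ comparisons per operation. This proves the time bound.

If $\alpha^*$ is regular on $I$, then $LB(I)=\alpha^*$ and $Z=\emptyset$. Cases i)–iii) follow from Theorem 2.1. ♦

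Together, Theorems 3.1, 3.2, 4.1 and 5.1 give the following classification.

**Corollary 5.1** Assume $\mathrm P\ne\mathrm{NP}$, and let $p$ be a fixed rational.

i) Fix an objective with $d\neq0$, an interval $J\subseteq(0,\infty)$ of positive length, and a rational $\alpha$. Consider the extensions of this objective over polyhedra with levels in $J$. The inequality $\alpha^*\le\alpha$ can be decided in polynomial time if and only if $\alpha$ is regular on $J$.

ii) All instances of (1) can be solved in polynomial time if and only if $p\in\{0,-1\}$. The same holds when $X$ is required to be the unit simplex or the unit box.

We close with three examples.

**Example 1.** Let $f(x)=x_1^p\|x\|^2$ with $p>0$, and let $X\subseteq\{x_1\ge1\}$. Here $p(p+1)f>0$, so the pseudoconvexity result of [3] does not apply. We have $a(\xi)=\xi^2$, and (2.2) factors as

$$(p+2)\,\big(pw-(p+2)\xi^2\big)\,(w+\xi^2).$$

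Thus $(\xi,\alpha)$ is critical exactly when $\alpha>(2+2/p)\,\xi^{p+2}$.

For $p=1$, every instance with $\alpha^*\le4$ is solved in polynomial time. For each fixed rational $\alpha>4$, deciding $\alpha^*\le\alpha$ is strongly NP-hard. On any instance the algorithm branches only at levels with $4\xi^3<\alpha^*$, whereas the lower bound $\varphi$ of [3] excludes only levels with $\xi^3\ge\alpha^*$.

**Example 2.** Let $f(x)=\big((x_1-3)^2+1+x_2^2\big)x_1$ on $X=\{x_1\ge1/2\}$. The point $(1/2,0)$ is a strict local minimum of value $29/8$, while $f(3,0)=3$. So $f$ is not quasiconvex on $X$. Nevertheless $\alpha^*=\min_I\varphi$, so $\psi_{\alpha^*}\le0$ on $I$ and $\alpha^*$ is regular.

**Example 3.** Exponentially long parametric paths are a classical phenomenon [12]. They also occur in regular instances of (1). Take $F$ from Lemma 3.1 for $k$ Boolean variables and no clauses, so that $N=5k+7$. Let

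$$X=[0,1]^N,\qquad h=F+t^2-t,\qquad \ell=1+t,\qquad p=1 .$$

For $0\le t\le\eta$ we have $F(\bar u(t))=0$. So $\bar u(t)$ is the optimal level solution, and $z(1+t)=t^3-t$ is strictly decreasing on this range.

By the proof of Lemma 3.1 iii), all $2^k$ sign patterns of $(r_1,\dots,r_k)$ occur there. Two different patterns cannot occur in one interval $H_S$. Otherwise, since $x_S$ is affine, the optimal level solution midway between them would have $\nu_i^+\nu_i^->0$ for some $i$.

The algorithm of [3] starts at $\xi_{\min}$ and skips only levels that cannot improve the incumbent. It therefore uses at least $2^k$ bases. Since $\alpha^*<0$, Theorem 5.1 i) solves the same instance in time polynomial in $k$.

## References

1. Basu S., Pollack R. and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.
2. Cambini A. and L. Martein, *Generalized Convexity and Optimization*, Lecture Notes in Economics and Mathematical Systems, vol. 616, Springer, 2009.
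3. Cambini R. and C. Sodini, *A finite algorithm for a class of non linear multiplicative programs*, Report n. 209, Department of Statistics and Applied Mathematics, University of Pisa, 2001.
4. Cambini R. and C. Sodini, *Global optimization of a rank-two nonconvex program*, Mathematical Methods of Operations Research, vol. 71, 2010.
5. Chen Y. and Y. Xia, *Standard quadratic programming is NP-hard with one negative direction*, arXiv:2612.16731, 2026.
6. Deligkas A., Fasoulakis M. and S.D. Ioannidis, *The complexity of KKT points of quadratic programs with polynomially-bounded coefficients*, arXiv:2611.03945, 2026.
7. Ellero A., *The optimal level solutions method*, Journal of Information & Optimization Sciences, vol. 17, pp. 355-372, 1996.
8. Fearnley J., Goldberg P.W., Hollender A. and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, Journal of the ACM, 2025.
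9. Kontogiannis A., Pagourtzis A. and I. Panageas, *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880, 2026.
10. Kozlov M.K., Tarasov S.P. and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, vol. 20, n. 5, pp. 223-228, 1980.
11. Matsui T., *NP-hardness of linear multiplicative programming and related problems*, Journal of Global Optimization, vol. 9, pp. 113-119, 1996.
12. Murty K.G., *Computational complexity of parametric linear programming*, Mathematical Programming, vol. 19, pp. 213-219, 1980.
13. Pardalos P.M. and S.A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, Journal of Global Optimization, vol. 1, pp. 15-22, 1991.
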